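# Nonparametric inference for nearly periodic drift vector fields: a sharp threshold without reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory of the diffusion
$$dX_t=b(X_t)\,dt+dW_t$$
in $\mathbb R^d$, $d\ge2$, is observed until time $T$. Nickl and Ray showed that a smooth periodic drift $b$ can be recovered at the usual nonparametric rate, up to log-factors, whether or not it is a gradient. Here $b$ lies in an $s$-Hölder ball and is periodic only up to an error $\delta L^{-\sigma}$ at each dyadic period $L$. If $\sigma>d$, the minimax rate in supremum norm is $T^{-1/(2+d/s+d/\sigma)}$ up to log-factors. For gradient fields of mean zero this holds as soon as $\sigma>1$. If $\sigma<d$ and the Hölder ball is large enough, no estimator converges faster than a power of $1/\log T$, not even for the spatial mean of $b$. The optimal power tends to $\sigma/\min(1,d-\sigma)$ as the radius of the ball grows. The lower bound rests on a smooth, nearly periodic drift under which the diffusion travels only a polylogarithmic distance.

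## 1. Introduction

Let $W$ be a standard Brownian motion in $\mathbb R^d$, $d\ge2$, and let $X$ solve
$$dX_t=b(X_t)\,dt+dW_t,\qquad X_0=0. \tag{1}$$
The task is to recover the bounded vector field $b$ from $X^T=(X_t:0\le t\le T)$. The data carry information on $b$ only where the path has been, so some form of recurrence is needed.

Early multi-dimensional results, such as those of Dalalyan and Reiß [5] and Strauch [21], work with gradient drifts and a spectral gap. Nickl and Ray [17] replaced both assumptions by periodicity. For sufficiently smooth one-periodic $b$ they obtained the rate $T^{-s/(2s+d)}$ up to log-factors, in $L^2$ for all $d$ and in supremum norm for $d\le4$. For $d\le3$ they proved Bernstein–von Mises theorems, which give the rate $1/\sqrt T$ for the spatial mean of $b$. Later work in this model [6, 12, 13] keeps exact periodicity, and work on unknown periods such as [14] concerns signals that are periodic in time.

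We ask how exact the periodicity has to be. We assume that
$$\|b(\cdot+m)-b\|_\infty\le\delta L^{-\sigma}\qquad\text{for all } L\in\{1,2,4,\dots\}\text{ and } m\in L\mathbb Z^d. \tag{2}$$
Such a field is one-periodic up to small corrections of periods $2,4,8,\dots$. The model of [17] is the case $\delta=0$.

For gradient fields the effect of the corrections is easy to assess. A correction of size $L^{-\sigma}$ and period $L$ changes the potential by $O(L^{1-\sigma})$, and these changes are summable when $\sigma>1$. Since [17] obtains the same rates with and without reversibility, one might expect this condition to suffice in general.

We show that the correct threshold is $\sigma=d$. Polynomial rates hold over every Hölder ball if and only if $\sigma\ge d$ (Theorems 1 and 2). For each $\sigma<d$ and $\delta>0$ there is a smooth drift satisfying (2) that confines the path to a ball of polylogarithmic radius, and we determine the optimal power of the logarithm (Theorem 3). Thus for $1<\sigma<d$, over large Hölder balls, dropping reversibility turns a polynomial minimax rate into a logarithmic one.

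The reason is that, without reversibility, a small change of drift can act along a winding path that fills a whole period cell. Its effect is then proportional to the volume $L^d$ of the cell instead of its diameter. The difficulty is that the walls guiding such a path must themselves satisfy (2), and so are far too weak to guide anything directly. We build them from winding paths at the previous scale, and repeat this at all scales.

Slow diffusion is well known in other media. Examples are Sinai's walk [20], the random potentials of Bramson and Durrett [4], and one-dimensional Liouville environments [7]. Closest to (2) are the sums of periodic potentials of Ben Arous and Owhadi [2], which correspond to gradient fields with $\sigma=1$. We know of no earlier trapping example satisfying (2) with $\sigma>1$, and of no minimax theory under (2).

Several of our tools have precedents. For finite Markov chains, O'Cinneide [18] bounded the sensitivity of the invariant measure by the number of states, and Proposition 1 is a continuum analogue. Owen and Horowitz [19] studied large sensitivities of chains out of equilibrium. A hierarchy of noisy systems, each simulating the next, is an idea from Gács's work on cellular automata [10]. We also use the least action principle of Freidlin and Wentzell [9] and the discretisation of Lyons and Sullivan [16].

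## 2. Main results

### 2.1. Basic notation and definitions

Throughout, $d\ge2$ and $s,\sigma,A,\delta>0$. Periods $L,L'$ are powers of two, and *$L$-periodic* means invariant under $L\mathbb Z^d$. We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the usual norms on $\mathbb R^d$, and $\operatorname{osc}f=\sup f-\inf f$.

The space $C^s$ consists of functions on $\mathbb R^d$ with bounded derivatives up to order $k=\lceil s\rceil-1$, those of order $k$ being $(s-k)$-Hölder. Its norm dominates $\|\cdot\|_\infty$. The law of the diffusion started at $x$ is $P_b^x$, and $P_b=P^0_b$. The symbols $\lesssim,\gtrsim,\simeq$ hide constants that do not depend on $T$, which is taken large.

### 2.2. Diffusions with nearly periodic drift

Define
$$\mathcal B=\mathcal B(s,\sigma,A,\delta)=\{b:\mathbb R^d\to\mathbb R^d:\ \|b\|_{C^s}\le A\text{ and (2) holds}\}.$$
For $b\in\mathcal B$, the averages of $b(\cdot+m)$ over $m\in L\mathbb Z^d\cap[0,L')^d$ converge uniformly as $L'\to\infty$, by (2). The limit $b_L$ is $L$-periodic, and
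$$b_L\in\mathcal B,\qquad \|b-b_L\|_\infty\le\delta L^{-\sigma}. \tag{3}$$
The spatial mean of $b$ is $\bar b=\int_{[0,1]^d}b_1$, where $b_1$ denotes $b_L$ with $L=1$. The reversible subclass $\mathcal B^\nabla$ consists of the gradient fields in $\mathcal B$ with $\bar b=0$. For these, each $b_L$ is the gradient of an $L$-periodic potential.

The generator and its adjoint are
$$\mathcal L_b=\tfrac12\Delta+b\cdot\nabla,\qquad \mathcal L_b^*\mu=\tfrac12\Delta\mu-\operatorname{div}(b\mu).$$
A bounded measurable $L$-periodic drift has a unique invariant probability density $\mu_b$ on $\mathbb R^d/L\mathbb Z^d$. The following stability estimate for $b\mapsto\mu_b$ is proved in Section 5.

**Proposition 1.** *Let $b,\tilde b$ be measurable, $L$-periodic and bounded by $A$. Then, with $C=C(d,A)$,*
$$\operatorname{osc}\log\mu_b\le CL,\qquad \operatorname{osc}\log(\mu_{\tilde b}/\mu_b)\le CL^d\|\tilde b-b\|_\infty .$$

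### 2.3. Minimax rates

For a class $\mathcal F$ of drifts let
$$R_T(\mathcal F)=\inf_{\hat b}\sup_{b\in\mathcal F}E_b\|\hat b-b\|_\infty,$$
where the infimum is over all estimators based on $X^T$. Put
$$\nu=\frac1{2+d/s+d/\sigma},\qquad \theta=\min(1,d-\sigma).$$

**Theorem 1.** *(i) If $\sigma>d$, then*
$$T^{-\nu}\lesssim R_T(\mathcal B)\lesssim T^{-\nu}(\log T)^{4\nu}.$$
*(ii) If $\sigma>1$, the same bounds hold for $R_T(\mathcal B^\nabla)$.*

*(iii) If $\sigma=d$, then $R_T(\mathcal B)\lesssim T^{-c}$ for some $c=c(d,s,A,\delta)>0$.*

As $\sigma\to\infty$, the exponent $\nu$ tends to the periodic exponent $s/(2s+d)$. Below the threshold the rates are logarithmic.

**Theorem 2.** *Let $0<\sigma<d$.*

*(i) For all $s,A,\delta$ we have $R_T(\mathcal B)\lesssim(\log T)^{-\sigma/\theta}$.*

*(ii) For all $s,\delta,\varepsilon>0$ there is $A_0$ such that, for $A\ge A_0$,*
$$R_T(\mathcal B)\gtrsim(\log T)^{-\sigma/\theta-\varepsilon}\qquad\text{and}\qquad \inf_{\hat m}\sup_{b\in\mathcal B}E_b|\hat m-\bar b|\gtrsim(\log T)^{-\sigma/\theta-\varepsilon}.$$

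In particular, neither the polynomial rates of [17] nor its $1/\sqrt T$ rate for linear functionals can hold uniformly over these classes. This is so for any estimator or prior, and for any smoothness $s$.

### 2.4. A nearly periodic drift that traps the diffusion

Theorem 2(ii) is a consequence of the following example.

**Theorem 3.** *Let $0<\sigma<d$ and $\delta,\varepsilon>0$. There is a vector field $b$, with bounded derivatives of every order $k\geq 0$, that satisfies (2) and*
$$P_b\Big(\sup_{t\le T}|X_t|>(\log T)^{1/\theta+\varepsilon}\Big)=O(1/T). \tag{4}$$
*The exponent $1/\theta$ is optimal: for all $s,A,\delta$ there is $c>0$ such that $\sup_{t\le T}|X_t|\ge c(\log T)^{1/\theta}$ with $P_b$-probability $1-O(1/T)$, uniformly in $b\in\mathcal B$.*

**Remark 1.** The power $L^d$ in Proposition 1 cannot be replaced by $L^{d'}$ with $d'<d$. Otherwise the proof of Theorem 1(i) would apply to $\sigma\in(d',d)$, contradicting Theorem 2(ii). Between gradients of periodic potentials the estimate holds with $L$ in place of $L^d$.

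**Remark 2.** The one-periodic part of the example is large, which is why Theorem 2(ii) requires $A\ge A_0$. We do not determine the minimax rate for small $A$ when $\sigma<d$, nor the exact exponent when $\sigma=d$.

## 3. Proofs of main results

This section proves Theorems 1 and 2 and the last assertion of Theorem 3. It uses the example (4), which is constructed in Section 4. Standard analytic facts are quoted from Section 5 as (F1)–(F3).

### 3.1. Hitting times

For $z\in\mathbb Z^d$ let $\tau_{L,z}$ be the hitting time of $K_{L,z}=\bar B(z,1/4)+L\mathbb Z^d$. Put $D_b(L)=\sup_{x,z}E^x_b\tau_{L,z}$.

**Lemma 1.** *Let $L\le L'$. Let $b$ be measurable, $L'$-periodic and bounded by $A$, and put $\omega=\operatorname{osc}\log\mu_b$. Then*
$$D_b(L)\le C(d,A)\,e^{2\omega}L^d\log^2(2L').$$

*Proof.* We work on $\mathbb R^d/L'\mathbb Z^d$ and write $\mu=\mu_b$. Let $f\in H^1$ vanish on $K_{L,z}$. Tile the torus by cubes of side $L$ centred at the points of $z+L\mathbb Z^d$. Along each ray from a centre, the Cauchy–Schwarz inequality gives
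$$f(r)^2\le\int_{1/4}^r t^{1-d}\,dt\int_{1/4}^r|\nabla f|^2t^{d-1}\,dt .$$
Integrating over the cubes, we obtain
$$\int f^2\mu\le D\int|\nabla f|^2\mu,\qquad D=Ce^\omega L^d\log(2L). \tag{5}$$

By (F2), $v(x)=E_b^x\tau_{L,z}$ solves $\mathcal L_bv=-1$ off $K_{L,z}$. For $p\ge2$, the function $v^p$ and its gradient vanish on $K_{L,z}$, so $\int\mathcal L_b(v^p)\mu=0$. Together with (5) this gives
$$\int v^{p-1}\mu=\frac{2(p-1)}{p^2}\int|\nabla v^{p/2}|^2\mu\ge\frac1{pD}\int v^p\mu .$$
Hölder's inequality yields $\|v\|_{L^p(\mu)}\le pD$. By (F1) and $\mu\ge e^{-\omega}(L')^{-d}$,
$$v(x)\le1+E_b^xv(X_1)\le1+C\|v\|_{L^p(dx)}\le1+C\big(e^\omega(L')^d\big)^{1/p}pD .$$
Take $p=2+\omega+\log L'$. ∎

**Lemma 2.** *Let $\omega(L)$ equal $1$, $\log(2L)$ or $L^\theta$ according as $\sigma>d$, $\sigma=d$ or $\sigma<d$. Uniformly in $b\in\mathcal B$ and $L$,*
$$D_b(L)\le Ce^{C\omega(L)}L^d\log^2(2L).$$

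*Proof.* Let $\tilde b$ be any measurable $L$-periodic field with
$$\|\tilde b\|_\infty\le A,\qquad\|\tilde b-b_L\|_\infty\le\delta L^{-\sigma}. \tag{6}$$
Apply Proposition 1 to consecutive members of the sequence $b_1,b_2,b_4,\dots,b_L,\tilde b$, using (3). Combined with the first bound of that proposition, this gives
$$\operatorname{osc}\log\mu_{\tilde b}\le C\min\Big(L,\sum_{2^j\le L}2^{j(d-\sigma)}\Big)\le C\omega(L).$$
By Lemma 1, $D_{\tilde b}(L)$ satisfies the asserted bound.

We transfer this bound to $b$. Fix $x,z$ and $t<\infty$, and put $\tau=\tau_{L,z}\wedge t$. On $\mathbb R^d/L\mathbb Z^d$ define the measures
$$m(S)=E_b^x\int_0^\tau1_S(X_r)\,dr,\qquad m'(S)=E_b^x\int_0^\tau1_S(X_r)\,b(X_r)\,dr .$$
By (3), the density $\tilde b=dm'/dm$ has a version satisfying (6). Let $v(y)=E^y_{\tilde b}\tau_{L,z}$. Since $v$ is $L$-periodic, Itô's formula (F1) gives
$$E^x_bv(X_\tau)-v(x)=\int\tfrac12\Delta v\,dm+\int\nabla v\cdot dm'=\int\mathcal L_{\tilde b}v\,dm=-E_b^x\tau .$$
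Hence $E_b^x\tau\le v(x)\le D_{\tilde b}(L)$. Let $t\to\infty$. ∎

### 3.2. A least squares estimator

**Lemma 3.** *Let $L\le T$, let $1/h\le T$ be a positive integer, and let $D\ge1$. Suppose that*
$$\eta^2:=\frac{D(\log T)^2}{Th^d}$$
*is smaller than a suitable constant. There is an estimator with $\|\hat b\|_\infty\le A$ such that, uniformly over $b\in\mathcal B$ with $D_b(L)\le D$,*
$$E_b\|\hat b-b\|_\infty\lesssim h^s+L^{-\sigma}+\eta .$$
*Moreover, with probability $1-O(1/T)$ every $K_{L,z}$ is hit before time $T$.*

*Proof.* Fix $z$. Let $t_1=\tau_{L,z}$, and let $t_{k+1}$ be the first visit to $K_{L,z}$ after time $t_k+2$. The Markov property gives $P_b^x(\tau_{L,z}>2jD)\le2^{-j}$ for $j\in\mathbb N$. Take $n=\lfloor T/(C_1D\log T)\rfloor$ with $C_1$ large. By a union bound, with probability $1-O(1/T)$ we have $t_n+2\le T$ for all $L^d$ classes of $z$. This proves the last assertion.

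Divide $z+[-\frac12,\frac12)^d$ into cubes $I$ of side $h$ and centre $x_I$. Let $\phi$ be the vector of monomials of degree less than $s$ in $(x-x_I)/h$, set to zero off $I$ and extended $L$-periodically. With $J=\bigcup_{k\le n}[t_k+1,t_k+2]$, define
$$\Gamma=\int_J\phi\phi^\top(X_t)\,dt,\qquad \hat b(x)^\top=\phi(x)^\top\Gamma^{-1}\int_J\phi(X_t)\,dX_t^\top,\quad x\in I+L\mathbb Z^d .$$
Project the values of $\hat b$ onto the ball of radius $A$. Set $\hat b=0$ if some $\Gamma$ is singular or some $t_n+2$ exceeds $T$.

Condition on the past at time $t_k$. By (F1), for $t\in[t_k+1,t_k+2]$ the density of $X_t$ modulo $L\mathbb Z^d$ lies between two positive constants on $I$. So the $k$-th summand of $\Gamma$ has a conditional mean with eigenvalues of order $h^d$. Its entries are bounded by one and have conditional second moments $O(h^d)$.

Freedman's inequality [8] states that a martingale with increments bounded by $K$ and predictable variation at most $w$ satisfies $P(|M_n|\ge x)\le2e^{-x^2/(2w+2Kx)}$. Since $nh^d\simeq\eta^{-2}\log T$, it shows that with probability $1-O(1/T)$ all eigenvalues of all the matrices $\Gamma$ are of order $nh^d$.

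For continuous martingales, $P(|M_t|\ge x,\langle M\rangle_t\le w)\le2e^{-x^2/(2w)}$. Hence, again with probability $1-O(1/T)$ and for all $I$,
$$\Big|\int_J\phi(X_t)\,dW_t^\top\Big|\lesssim\sqrt{nh^d\log T}.$$

By (3) and Taylor's theorem, $b$ differs from a linear function of $\phi$ by $O(h^s+L^{-\sigma})$ on $I+L\mathbb Z^d$. One entry of $\Gamma$ is the time spent in this set during $J$. On the events above the error is therefore $O(h^s+L^{-\sigma}+\eta)$. Their complement contributes $O(1/T)=O(\eta)$ to the risk. ∎

### 3.3. Proof of Theorem 1

For the upper bound in (i), put $\varepsilon_T=((\log T)^4/T)^\nu$ and choose $h^s\simeq L^{-\sigma}\simeq\varepsilon_T$. By Lemma 2 we may take $D\simeq L^d(\log T)^2$. Then $\eta\simeq\varepsilon_T$, and Lemma 3 applies.

For (ii), write $b_L=\nabla V_L$, so that $\mu_{b_L}\propto e^{2V_L}$. By (3), $\operatorname{osc}(V_{2L}-V_L)\lesssim L^{1-\sigma}$. Thus $\operatorname{osc}\log\mu_{b_L}$ is bounded uniformly in $L$ and $b\in\mathcal B^\nabla$.

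Take $L'\simeq T^2$. Lemma 1 gives $D_{b_{L'}}(L)\lesssim L^d(\log T)^2$ for $L\le L'$, so the previous estimator has risk $O(\varepsilon_T)$ at $b_{L'}$. By Girsanov's theorem, the Kullback–Leibler divergence between the laws of $X^T$ under $b$ and $b_{L'}$ is $O(T^{-3})$. Since the loss is bounded, Pinsker's inequality and (3) give risk $O(\varepsilon_T)$ at $b$.

For (iii), take $L\simeq T^{c'}$ with $c'$ so small that Lemma 2 permits $D=\sqrt T$. Then apply Lemma 3 with $h\simeq T^{-1/(4d)}$.

For the lower bounds choose $h^s\simeq L^{-\sigma}\simeq T^{-\nu}$, and divide $\mathbb R^d/L\mathbb Z^d$ into cubes of side $h$. One of them, $I$, has expected occupation time at most $T(h/L)^d$ under the zero drift. Let $\zeta\ne0$ be smooth and supported in $(-\frac12,\frac12)^d$, and let $b'$ be the $L$-periodic extension of
$$cT^{-\nu}(\nabla\zeta)\big((x-x_I)/h\big).$$
For small $c$, both $0$ and $b'$ lie in $\mathcal B^\nabla$. The Kullback–Leibler divergence from the former law to the latter is at most $Cc^2T^{1-2\nu}(h/L)^d\lesssim c^2$. The two-point method gives the claim. ∎

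### 3.4. Proof of Theorem 2 and of the optimality in Theorem 3

Let $\sigma<d$. Take $L\simeq c(\log T)^{1/\theta}$ with $c$ so small that Lemma 2 permits $D=\sqrt T$, and take $h\simeq T^{-1/(4d)}$. Lemma 3 gives Theorem 2(i). A path that hits every $K_{L,z}$ must reach distance $L/2-1$ from the origin, which proves the last assertion of Theorem 3.

For Theorem 2(ii), let $b$ be the example of Theorem 3 with $\delta/2$ and $\varepsilon/\sigma$ in place of $\delta$ and $\varepsilon$. Let $L$ be the least power of two exceeding $4(\log T)^{1/\theta+\varepsilon/\sigma}$. Choose a smooth one-periodic function $\zeta:\mathbb R\to[0,1]$ that vanishes on $[-\frac14,\frac14]$ but not identically, and set
$$b'(x)=b(x)+\tfrac\delta2L^{-\sigma}\zeta(x_1/L)\,e_1 .$$
Both fields belong to $\mathcal B$ for all $T$ if $A$ is large enough. They agree on the ball of radius $L/4$, so by (4) the two laws of $X^T$ are at total variation distance $O(1/T)$. Their difference, and the difference of their spatial means, are both of order $L^{-\sigma}$. The two-point method completes the proof. ∎

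## 4. Construction of the trapping drift

We first embed in the diffusion a lattice walk whose jump weights can be prescribed at will. We then show that such a walk can simulate a walk of the same kind on a coarser lattice. Changing the coarse weights requires only a much smaller change of the fine ones, and iterating this gives the example.

### 4.1. Programmable random walks

Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$. A *programme* with values in an interval $I$ is a map $a:\mathbb Z^d\times\mathcal E\to I$. Programmes carry the supremum metric. For a real function $f$ of the programme, let $\|f\|_{BL}$ be the sum of its supremum norm and its Lipschitz constant. This norm is submultiplicative.

An *$H$-family* is a collection of weights $k_a(x,y)\ge0$, for $x\ne y$ in $\mathbb Z^d$, indexed by the programmes with values in $[0,H]$. It is required to commute with lattice shifts and to satisfy
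$$k_a(x,x+e)=e^{-a(x,e)}\quad(e\in\mathcal E),\qquad\|k_\cdot(x,y)\|_{BL}\le e^{-H|x-y|_1}\quad(|x-y|_1\ge2). \tag{7}$$
The *walk $k_a$* jumps from $x$ to $y$ with probability $k_a(x,y)/Z_a(x)$, where $Z_a(x)=\sum_{y\neq x}k_a(x,y)$. To *watch* a sequence on a set means to keep only its terms in that set and then delete immediate repetitions.

Exact equality in (7) stops errors from accumulating over the scales. It is obtained from the following calibration lemma.

**Lemma 4.** *Let $\tilde k_u$ be weights that commute with shifts, indexed by programmes $u$ with values in $[-1,H+1]$. Suppose that, as functions of $u$,*
$$\|\log\tilde k_u(x,x+e)+u(x,e)\|_{BL}\le\tfrac12,\qquad\|\tilde k_u(x,y)\|_{BL}\le\tfrac12e^{-H|x-y|_1}\quad(|x-y|_1\ge2). \tag{8}$$
*Then there is a $2$-Lipschitz map $a\mapsto u(a)$, commuting with shifts, such that $k_a=\tilde k_{u(a)}$ is an $H$-family.*

*Proof.* Put $r(u)(x,e)=\log\tilde k_u(x,x+e)+u(x,e)$. For $a$ with values in $[0,H]$, the map $u\mapsto a+r(u)$ is a $\frac12$-contraction of the programmes with values in $[-1,H+1]$. Its unique fixed point $u(a)$ has all the required properties. ∎

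### 4.2. The renormalisation step

**Proposition 2.** *Let $q\ge64d$ be a power of two and $\Lambda=8q$. There is $H_*=H_*(d,q)$ with the following property. Let $H\ge H_*$ and $1\le\lambda\le q/(64d)$, and let $k$ be an $H$-family. Then there are a $\lambda H$-family $k'$ and a map $\mathcal R$ from the programmes of $k'$ to those of $k$ such that:*

*(a) $\mathcal R$ is $2q^{-d}$-Lipschitz and turns a shift by $z$ into a shift by $\Lambda z$.*

*(b) The walk $k_{\mathcal Ra}$, watched on $\Lambda\mathbb Z^d$, is $\Lambda$ times the walk $k'_a$.*

*(c) Started in $\Lambda\mathbb Z^d$, the walk $k_{\mathcal Ra}$ reaches another point of $\Lambda\mathbb Z^d$ before returning with probability at most $e^{-2\lambda H}$.*

*(d) Started at any $x$, with probability at least $1/2$ the first point of $\Lambda\mathbb Z^d$ that it visits is within $|\cdot|_\infty$-distance $\Lambda/2$ of $x$.*

The proof occupies the rest of this subsection.

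*Cells and arms.* The *cell $z$* is $\Lambda z+\{-4q,\dots,4q-1\}^d$, and $\Lambda z$ is its *root*. For each $e\in\mathcal E$ we define a self-avoiding path in the cell $0$, called the *arm* in direction $e$. It has three parts:

1. It starts with $e,2e,\dots,qe$.
2. For $t=q+1,\dots,2q$ it covers the layer $te+\{0,\dots,q\}^{d-1}$, the last factor referring to the coordinates orthogonal to $e$. The layers are traversed alternately forwards and backwards along a fixed Hamiltonian path of $\{0,\dots,q\}^{d-1}$ that starts at $0$. As $q$ is even, this part ends at $2qe$.
3. It continues along the axis to the last site of the cell.

On this arm, $x\cdot e$ exceeds the modulus of every other coordinate, so the $2d$ arms are disjoint. Let $\ell_e$ be one more than its number of sites. Then
$$q^d\le q(q+1)^{d-1}\le\ell_e\le\Lambda^d .$$
Its translate to the cell $z$ is the arm $(z,e)$.

*Three kinds of steps.* The *forward steps* of the arm $(z,e)$ are the $\ell_e$ steps that lead from the root, along the arm, and then to the last site of the arm $(z+e,-e)$.

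Each site other than a root has one *parent step*. On an arm it goes one site back towards the root. Off the arms it goes to a neighbour that is closer to the root of the cell in $|\cdot|_1$, chosen in the same way in all cells. Parent steps lead to the root in fewer than $\Lambda^d$ moves.

All other steps $x\to y$, including those between non-neighbours, are called *generic*.

*Costs.* Put
$$H'=\lambda H,\qquad G=4H',\qquad\alpha=G/\Lambda^d .$$
Given a programme $u$ with values in $[-1,H'+1]$, assign costs as follows:

- a parent step costs $0$;
- a forward step of the arm $(z,e)$ costs $(G+1+u(z,e))/\ell_e$;
- a generic step $x\to y$ costs $H|x-y|_1$.

For large $H$ we have $G+1+u(z,e)\in[G,3G/2]$, so forward steps cost between $\alpha$ and $H$. The costs of nearest-neighbour steps thus form a programme $a[u]$ with values in $[0,H]$. The map $u\mapsto a[u]$ is $q^{-d}$-Lipschitz.

An *excursion* is a finite path from a root to a different root with no root in between. Write $|\gamma|$ for its number of steps and $S_u(\gamma)$ for its total cost. The *direct* excursion $\gamma^*$ from $\Lambda z$ to $\Lambda(z+e)$ takes the forward steps of the arm $(z,e)$ and then parent steps. Its cost is $G+1+u(z,e)$.

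**Lemma 5.** *Every excursion $\gamma$ from $\Lambda z$ to $\Lambda z'$ has $S_u(\gamma)\ge G|z-z'|_1$. If $z'=z+e$ and $\gamma\ne\gamma^*$, then $S_u(\gamma)\ge S_u(\gamma^*)+\alpha$.*

*Proof.* Let $N_e(t)$ be the number of sites $y$ on the arm $(0,e)$ with $y\cdot e\le t$. For $x$ in the cell $z$ put
$$\varphi_e(x)=z\cdot e+N_e\big((x-\Lambda z)\cdot e\big)/\ell_e .$$
This is a non-decreasing function of $x\cdot e$ with increments at most $1/q$. Modify it on the arms by setting
$$\Phi_e(x)=\begin{cases}z\cdot e+j/\ell_e&\text{at the $j$-th site of the arm }(z,e),\\ z\cdot e&\text{at the root and on the other arms of the cell }z,\\ \varphi_e(x)&\text{elsewhere.}\end{cases}$$
On the other arms $N_e\le q$, and $q/\ell_e\le1/q$ because $d\ge2$. Therefore
$$0\le\varphi_e-\Phi_e\le1/q,\qquad|\Phi_e(y)-\Phi_e(x)|\le2|x-y|_1/q .$$

We examine the three kinds of steps.

- A parent step increases no $\Phi_e$. This is clear on the arms. Off the arms $\Phi_e=\varphi_e$, a step towards the root does not increase $\varphi_e$, and $\Phi_e\le\varphi_e$ at the new site.
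- A forward step in direction $e$ increases $\Phi_e$ by $1/\ell_e$ and increases no other $\Phi_{e'}$.
- For a generic step, $\lambda\le q/(64d)$ gives
$$H|x-y|_1\ge H/2+2G\sum_{e\in\mathcal E}|\Phi_e(y)-\Phi_e(x)|. \tag{9}$$

Hence every step costs at least $G\sum_e(\Phi_e(y)-\Phi_e(x))_+$. Since $\Phi_e(\Lambda z)=z\cdot e$, the first assertion follows.

Now let $z'=z+e$. On any cell $z''$ we have $\Phi_{e'}\ge z''\cdot e'$. So if $\gamma$ visits a cell other than $z$ and $z'$, then either $\Phi_e$ rises by at least two, or $\Phi_e$ and some other $\Phi_{e'}$ each rise by at least one. In that case $S_u(\gamma)\ge2G\ge S_u(\gamma^*)+\alpha$.

Suppose instead that $\gamma$ stays in the two cells. The function $\Psi=\min(\Phi_e,z\cdot e+1)$ is constant on the cell $z'$ and changes by one along $\gamma$. Thus
$$S_u(\gamma)-S_u(\gamma^*)=\sum_{x\to y\text{ in }\gamma}\big[\text{cost}(x\to y)-S_u(\gamma^*)\big(\Psi(y)-\Psi(x)\big)\big].$$
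All terms are non-negative. By (9), a generic step contributes at least $H/2\ge\alpha$. A forward step of an arm other than $(z,e)$ contributes at least $\alpha$, and so does a parent step on the arm $(z,e)$. The only excursion with no step of these three types is $\gamma^*$. ∎

*Proof of Proposition 2.* Write $k$ and $Z$ for $k_{a[u]}$ and $Z_{a[u]}$, and take all $BL$-norms in the variable $u$. For an excursion $\gamma=(x_0,\dots,x_n)$ define
$$w(\gamma)=\prod_{j=1}^nk(x_{j-1},x_j)\Big/\prod_{j=1}^{n-1}Z(x_j),\qquad\tilde k_u(z,z')=e^{G+1}\sum_{\gamma:\Lambda z\to\Lambda z'}w(\gamma).$$
The walk started at $\Lambda z$ follows $\gamma$ with probability $w(\gamma)/Z(\Lambda z)$. Watched on the roots, it therefore jumps with probabilities proportional to $\tilde k_u$. We verify (8) with $H'$ in place of $H$.

At a site other than a root, the parent step has weight one and every other step costs at least $\alpha$. By (7),
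$$\|Z(x)-1\|_{BL}\le C(d)e^{-\alpha}. \tag{10}$$
Here $\alpha\ge H/\Lambda^d\to\infty$ as $H\to\infty$. In particular $\|1/Z(x)\|_{BL}\le2$ for large $H$.

Let $\underline S$ be the cost for $u\equiv-1$, so that $S_u\ge\underline S$. Put $\epsilon=1/(8\Lambda^d)$. For large $H$, summing over all excursions from a given root,
$$\sum_\gamma6^{|\gamma|}e^{-\epsilon\underline S(\gamma)}\le1. \tag{11}$$
Indeed, an excursion splits into blocks, each made of one non-parent step followed by fewer than $\Lambda^d$ parent steps. The sum over the possible blocks starting at a given site is at most
$$\Lambda^d6^{\Lambda^d}\Big(2de^{-\epsilon\alpha}+\sum_{y\ne0}e^{-\epsilon H|y|_1}\Big)\le\frac12,$$
and (11) follows by summing a geometric series.

By (7), $w(\gamma)$ is the product of $e^{-S_u(\gamma)}$, of factors with $BL$-norm at most one, and of the factors $1/Z(x_j)$. Also $S_u(\gamma)$ is $|\gamma|$-Lipschitz in $u$, and $S_u(\gamma^*)$ is $1$-Lipschitz. Hence
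$$\|w(\gamma)\|_{BL}\le6^{|\gamma|}e^{-\underline S(\gamma)},\qquad\|e^{S_u(\gamma^*)}w(\gamma)\|_{BL}\le6^{|\gamma|}\sup_ue^{S_u(\gamma^*)-S_u(\gamma)}. \tag{12}$$

If $n=|z-z'|_1\ge2$, Lemma 5 gives $\underline S(\gamma)\ge(1-\epsilon)Gn+\epsilon\underline S(\gamma)$. By (11) and (12),
$$\|\tilde k_u(z,z')\|_{BL}\le e^{G+1-(1-\epsilon)Gn}\le e^{1-3H'n/2}\le\tfrac12e^{-H'n}.$$

If $z'=z+e$ and $\gamma\ne\gamma^*$, Lemma 5 gives
$$S_u(\gamma)-S_u(\gamma^*)\ge(1-\epsilon)\alpha+\epsilon\big(\underline S(\gamma)-2G\big)\ge\alpha/2+\epsilon\underline S(\gamma).$$
These excursions therefore contribute at most $e^{-\alpha/2}$, in $BL$-norm, to $e^{u(z,e)}\tilde k_u(z,z+e)$. By (10), the direct excursion contributes $1+O(e^{-\alpha})$ in the same norm, with a constant depending on $d$ and $q$. So (8) holds for large $H$.

Let $u(a)$ and $k'$ be given by Lemma 4, and put $\mathcal Ra=a[u(a)]$. Then (a) and (b) hold. Since $Z(\Lambda z)\ge e^{-H}$, the probability in (c) is
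$$\frac{e^{-G-1}\sum_{z'}k'_a(z,z')}{Z(\Lambda z)}\le(2d+1)e^{H-G}\le e^{-2H'} .$$
Finally, by (10) the walk takes only parent steps until it reaches a root with probability at least $1-C\Lambda^de^{-\alpha}\ge1/2$. This is (d). ∎

### 4.3. Embedding a programmable walk in the diffusion

We use the device of Lyons and Sullivan [16]. Suppose that $b$ is bounded and vanishes on the balls $B(z,0.04)$, $z\in\mathbb Z^d$. A *trial at $z$* starts when $X$ hits $\bar B(z,0.02)$, at a point $y$. It ends when $X$ next hits the sphere $\partial B(z,0.04)$, at a point $y'$, after which we wait for the next trial.

The Poisson kernel $\pi(y,y')$, relative to the uniform law on the sphere, lies in $[c_1,1/c_1]$ for some $c_1=c_1(d)>0$. Using independent randomisation, accept the trial with probability $c_1/\pi(y,y')$. The end of an accepted trial is a *renewal at $z$*.

Given acceptance and the history up to the start of the trial, $y'$ is uniform on the sphere. Hence the successive renewal sites form a Markov chain on $\mathbb Z^d$.

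**Proposition 3.** *For every $H\ge1$ there are an $H$-family $k$ and a map $a\mapsto\mathsf b(a)$ from its programmes to drifts of the above kind, with these properties. The map commutes with lattice shifts and is bounded and Lipschitz into $C^m$ for every $m$. Under $\mathsf b(a)$, the sequence of renewal sites, watched on $\mathbb Z^d$, is the walk $k_a$.*

*Proof.* Fix the following smooth functions:

- $U$ is even, one-periodic and non-decreasing on $[0,0.5]$. It equals $0$, $2/3$ and $1$ on $[0,0.1]$, $[0.2,0.3]$ and $[0.4,0.5]$, respectively.
- $\psi\ge0$ is supported in $(0.2,0.3)$ and has integral one.
- $\chi$ is supported in $(-0.5,0.5)^d$ and equals one on $[-0.3,0.3]^d$.
- $g$ is non-decreasing, vanishes on $(-\infty,0.05]$ and equals one on $[0.1,\infty)$.

For a large parameter $\beta$ and a programme $u$ with values in $[-2,H+2]$, put
$$b^u(x)=-\frac\beta2\sum_{i=1}^dU'(x_i)\,e_i-\frac12\sum_{z,e}u(z,e)\,\psi\big((x-z)\cdot e\big)\,\chi(x-z)\,e .$$
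Constants in this proof may depend on $d$ and $H$, but not on $\beta$ or $u$. In particular, the second term is bounded by such a constant $C_0$.

Start $X$ uniformly on $\partial B(0,0.04)$. Let $\tau$ be the time of the next renewal, and let $p_u(y)$ be the probability that it occurs at $y$.

*Step 1: the renewal time.* For $u=0$ the coordinates of $X$ are independent. The distance of each from $\mathbb Z$ is a reflected diffusion on $[0,1/2]$ with non-positive drift, so it is stochastically dominated by reflected Brownian motion. From any starting point, $X$ therefore lies in some $\bar B(z,0.02)$ at time one with probability at least $c>0$.

By Girsanov's theorem this remains true for all $u$, with a smaller $c$. The trial then in progress ends within one time unit and is accepted with probability bounded below. Iterating,
$$P(\tau>t)\le Ce^{-ct}. \tag{13}$$

*Step 2: large displacements.* Define
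$$F(t)=1+\beta^{-2}\int_0^tg(r)e^{\beta U(r)-2C_0r}\,dr\quad(0\le t\le1),$$
and extend $F$ to $[0,\infty)$ by $F(t+1)=F(1)F(t)$. Then $F$ is non-decreasing and equals one on $[0,0.05]$, and its derivative jumps downwards at the positive integers. Between the integers,
$$\tfrac12F''+\big(C_0-\tfrac\beta2U'\big)F'\le C\beta^{-2}F .$$
By the Itô–Tanaka formula, each $e^{-Ct/\beta^2}F(|X^i_t|)$ is a positive local supermartingale. Their martingale parts are orthogonal, so their product is again one, even if each factor is stopped at its own stopping time.

Stop the $i$-th factor when $|X^i|$ first reaches a level $y_i$, and use (13) with $t=n\beta^2$. For every $n\ge1$ this gives
$$P\Big(\sup_{t\le\tau}|X^i_t|\ge y_i\text{ for all }i\Big)\le\frac{e^{Cn}}{\prod_iF(y_i)}+Ce^{-cn\beta^2}.$$
As $\beta\to\infty$, we have $F(0.2)\ge e^{(2/3-o(1))\beta}$ and $F(0.9)\ge e^{(1-o(1))\beta}$.

Let $\rho_0$ be the exit time from $(-0.2,0.2)^d$. Let $\rho$ be the first time by which either two different coordinates have each left $(-0.2,0.2)$, or one has left $(-1.2,1.2)$. Taking $n=1$ for the first two bounds and $n=|y|_1$ for the third,
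$$P(\rho_0\le\tau)\le e^{-(2/3-o(1))\beta},\qquad P(\rho\le\tau)\le e^{-(4/3-o(1))\beta},\qquad p_u(y)\le e^{-(1-o(1))\beta|y|_1}. \tag{14}$$
The last bound is uniform in $y\ne0$.

*Step 3: neighbouring sites.* Fix $e\in\mathcal E$ and put
$$V(t)=-2\int_0^tb^u(re)\cdot e\,dr,\qquad f(t)=\int_0^tg(r)e^{V(r)}\,dr .$$
Before time $\rho$, the drift of $X\cdot e$ equals $-\frac12V'(X\cdot e)$. Since $V=0$ on the support of $g'$, we have $\frac12f''-\frac12V'f'=\frac12g'$. Therefore
$$Ef(X_{\tau\wedge\rho}\cdot e)=\frac12E\int_0^{\tau\wedge\rho}g'(X_t\cdot e)\,dt. \tag{15}$$

Let $\kappa_\beta$ be the right side of (15) with $\rho_0$ in place of $\rho$. It does not depend on $u$, and by symmetry it does not depend on $e$. It is bounded below uniformly in $\beta$, because $X$ is a Brownian motion in $(-0.1,0.1)^d$. By (13), (14) and the Cauchy–Schwarz inequality, the right side of (15) equals $\kappa_\beta+O(e^{-\beta/4})$.

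For the left side, put $I_\beta=\int_0^1e^{\beta U}\simeq e^\beta$. On $[0.3,0.7]$ we have $V=\beta U+u(0,e)$, and on the rest of $[0,1.2]$ we have $V\le2\beta/3+C$. Hence $0\le f\le Ce^\beta$ on $[-1.2,1.2]$, and
$$f(t)=e^{u(0,e)}I_\beta\big(1+O(e^{-\beta/3})\big)\qquad\text{for }|t-1|\le0.04 .$$
On $\{\tau<\rho\}$ the renewal site lies in $\{0\}\cup\mathcal E$, and $f(X_\tau\cdot e)=0$ unless it is $e$.

Define $\tilde k_u(0,y)=I_\beta\,p_u(y)/\kappa_\beta$ for $y\ne0$, and extend it by shifts. Then (14) and (15) give
$$\tilde k_u(0,e)=e^{-u(0,e)}+O(e^{-\beta/4}). \tag{16}$$

*Step 4: dependence on the programme.* Let $u$ take values in $(-2,H+2)$, with the values bounded away from the endpoints, and let $\|u'\|_\infty\le1$. The likelihood ratio of $b^{u+tu'}$ against $b^u$ up to time $\tau$ is $\exp(tM_\tau-t^2\langle M\rangle_\tau/2)$, where $M$ is a martingale with $\langle M\rangle_\tau\le C\tau$.

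By (13) we may differentiate under the expectation, and all moments of $M_\tau$ and $\langle M\rangle_\tau$ are bounded. Hölder's inequality gives
$$\Big|\frac{d^j}{dt^j}\Big|_{t=0}p_{u+tu'}(y)\Big|\le Cp_u(y)^{19/20},\qquad j=1,2. \tag{17}$$
For $|y|_1\ge2$ and large $\beta$, (14) and (17) yield
$$\|\tilde k_u(0,y)\|_{BL}\le Ce^{\beta-0.9\beta|y|_1}\le\tfrac12e^{-H|y|_1}.$$

Next, the error term in (16) has second directional derivatives $O(e^{\beta/20})$, by (17). Apply Taylor's formula with increment $e^{-\beta/8}$. For $u$ with values in $[-1,H+1]$, it shows that the first directional derivatives of this error term are $O(e^{-\beta/8+\beta/20})$. Thus (8) holds for large $\beta$.

Fix such a $\beta$, apply Lemma 4, and put $\mathsf b(a)=b^{u(a)}$. The map $u\mapsto b^u$ is bounded and Lipschitz into every $C^m$ and commutes with shifts, so the same is true of $\mathsf b$. ∎

### 4.4. Proof of Theorem 3

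We first prove (4) for a field satisfying (2) with some finite $\delta$.

*The drift.* Put
$$\lambda=\min\Big(\frac q{64d},\ \frac12q^d\Lambda^{-\sigma}\Big),\qquad\Lambda=8q .$$
As $q\to\infty$ we have $\log\lambda/\log\Lambda\to\theta$. Fix $q$ so large that $\lambda\ge2$ and $\log\Lambda/\log\lambda<1/\theta+\varepsilon$. Let $H_n=\lambda^nH_0$ with $H_0\ge H_*\vee1$.

Start from the $H_0$-family of Proposition 3 and apply Proposition 2 repeatedly. This yields $H_n$-families and maps $\mathcal R_n$ from programmes of level $n$ to programmes of level $n-1$. Define
$$\mathsf b_n=\mathsf b\circ\mathcal R_1\circ\dots\circ\mathcal R_n .$$
By (a), $\mathsf b_n(0)$ is $\Lambda^n$-periodic. Also by (a), for every programme $a$ of level $n$,
$$\|\mathsf b_n(a)-\mathsf b_n(0)\|_\infty\le C(2q^{-d})^nH_n\le C\Lambda^{-n\sigma}. \tag{18}$$

For fixed $n$, consecutive terms of the sequence $\mathcal R_{n+1}\circ\dots\circ\mathcal R_m(0)$, $m>n$, differ by at most $(2q^{-d})^{m-n}H_m$. These bounds are summable, so the sequence converges to a programme $a_n$. By continuity $a_{n-1}=\mathcal R_na_n$.

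Consequently $b=\mathsf b_n(a_n)$ does not depend on $n$. It has bounded derivatives of every order. Applying (18) with $\Lambda^n\le L<\Lambda^{n+1}$ shows that it satisfies (2) for some $\delta$.

*Confinement.* The first exit of $X$ from $B(0,0.04)$ is uniform on the sphere, and we count it as a renewal at $0$. A *tour* is the part of the path from one renewal at $0$ until the next.

By (b), the renewal sites watched on $\Lambda^j\mathbb Z^d$ form $\Lambda^j$ times the walk of level $j$ with programme $a_j$. Apply (c) at level $n-1$. It shows that a tour contains a renewal at a non-zero point of $\Lambda^n\mathbb Z^d$ with probability at most $e^{-2H_n}$.

Suppose that a tour reaches a point $x$ with $|x|_\infty=r_n:=2\Lambda^n+1/2$. No trial is in progress at that moment. Since $b$ is bounded, with probability at least $c>0$ the next renewal is within $|\cdot|_\infty$-distance one of $x$.

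Now apply (d) at the levels $0,\dots,n-1$ in turn. With probability at least $c2^{-n}$, the first subsequent renewal in $\Lambda^n\mathbb Z^d$ is within distance
$$1+\sum_{j=1}^n\Lambda^j/2<r_n$$
of $x$. That renewal is not at $0$, and it belongs to the same tour. Comparing with the previous bound, a tour reaches $\{|x|_\infty=r_n\}$ with probability at most $C2^ne^{-2H_n}$.

Every completed tour contains a trial, and the durations of the trials are independent, identically distributed and positive. So, with probability $1-O(1/T)$, at most $T^2$ tours start before time $T$. A union bound gives
$$P_b\Big(\sup_{t\le T}|X_t|_\infty\ge r_n\Big)\le CT^22^ne^{-2H_n}+O(1/T).$$
Take the least $n$ with $H_n\ge2\log T$. Then $2^n\le H_n\lesssim\log T$, so the right side is $O(1/T)$. Moreover $r_n\lesssim(\log T)^{\log\Lambda/\log\lambda}$. This proves (4).

*Making $\delta$ small.* Since $d\ge2$, we can choose $\sigma'\in(\sigma\vee1,d)$ with
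$$\frac1{\min(1,d-\sigma')}<\frac1\theta+\frac\varepsilon3 .$$
Construct $b$ as above for $\sigma'$ and $\varepsilon/3$, and let $\delta'$ be its constant in (2). For a power of two $R$, the process $X_{R^2t}/R$ solves (1) with drift $Rb(R\,\cdot)$, and it satisfies (4). This drift satisfies (2) with exponent $\sigma'$ and constant $\delta'R^{1-\sigma'}$. For large $R$ it therefore satisfies (2) with the given $\sigma$ and $\delta$. ∎

## 5. Appendix: Facts on the PDEs involved

Let $b$ be measurable with $\|b\|_\infty\le A$. All constants in this section depend only on $d$ and $A$.

**(F1)** Equation (1) has a weak solution that is unique in law. For $0<t\le2$ its transition density satisfies Aronson's bounds [1],
$$ct^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}.$$
Itô's formula holds for functions in $W^{2,p}_{loc}$ with $p>d$ [15, Section 2.10].

**(F2)** If $b$ is periodic, the invariant probability density on the torus exists and is unique. It is continuous and positive, lies in $H^1$, and solves $\mathcal L_b^*\mu_b=0$ weakly [3]. The mean hitting time $v$ of a non-empty union of disjoint closed balls is continuous. Outside the balls it lies in $W^{2,p}$ for every $p<\infty$ and solves $\mathcal L_bv=-1$ [11, Chapter 9].

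**(F3)** Let $Q$ be a closed unit cube. Suppose that $w\ge0$ is a weak $H^1$-solution of $\mathcal L_b^*w=\operatorname{div}f$ on the concentric cube of side three. Then [11, Theorems 8.17 and 8.18]
$$\sup_Qw\le C\big(\inf_Qw+\|f\|_\infty\big).$$
By the same theorems, a continuous non-negative solution of $\mathcal L^*_bw=0$ on a connected open set is either positive or identically zero.

*Proof of Proposition 1.* The first bound follows by applying (F3) along a chain of $O(L)$ unit cubes.

For the second, suppose first that $b=\tilde b$ outside a single closed unit cube $Q$ of the torus. Put
$$\epsilon=\|\tilde b-b\|_\infty,\qquad\mu=\mu_b,\qquad\tilde\mu=\mu_{\tilde b},\qquad M=\max(\tilde\mu/\mu).$$
The function $w=M\mu-\tilde\mu$ is non-negative, has a zero, and satisfies
$$\mathcal L_b^*w=-\operatorname{div}\big((\tilde b-b)\tilde\mu\big).$$
If $w$ has a zero outside $Q$, it vanishes on the corresponding component of the complement of $Q$, and hence at a point of $\partial Q$. So $w$ has a zero in $Q$ in either case. The same argument, applied to $\tilde\mu-\min(\tilde\mu/\mu)\,\mu$, shows that the minimum of $\tilde\mu/\mu$ is attained in $Q$.

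Applying (F3) first to $w$ and then to $\tilde\mu$, we obtain
$$\sup_Qw\le C\epsilon\sup_Q\tilde\mu\le C\epsilon\inf_Q\tilde\mu .$$
Evaluating at the minimum point of $\tilde\mu/\mu$ gives $\max(\tilde\mu/\mu)\le(1+C\epsilon)\min(\tilde\mu/\mu)$. Hence $\operatorname{osc}\log(\tilde\mu/\mu)\le C\epsilon$.

In general, replace $b$ by $\tilde b$ on one unit cube at a time. All intermediate drifts are bounded by $A$, and adding the $L^d$ estimates completes the proof. ∎
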